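# Sparse NMF in Polynomial Time: Any Constant Fraction of Zeros Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether sparsity of the archetypes makes nonnegative matrix factorization (NMF) tractable when the data are far from separable. Let $X=W_0H_0+Z$, where $W_0$ is any matrix of rank $k$ and $H_0\in[0,1]^{k\times n}$ has independent columns and a nondegenerate second moment. Supports and values may be dependent within a column. We require only that each entry be zero with probability at least $p$ given the others. For every fixed $p>0$ and $n\ge k^{C_p}$, we give a polynomial-time algorithm that recovers the archetypes exactly when $Z=0$, and with error linear in the noise when $Z$ is small. The result covers densities at which the nonnegative factorization is not unique and minimum-volume NMF gives the wrong answer. We also prove that, for low-degree polynomial tests, the exponent $C_p$ must grow at least like $\log(1/p)$.

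## 1. Introduction

NMF writes a data matrix $X\in\mathbb R^{m\times n}$ as approximately $WH$, with $W\in\mathbb R_{\ge0}^{m\times k}$ and $H\in\mathbb R_{\ge0}^{k\times n}$. The problem is NP-hard (Vavasis, 2009). Its exact version can be solved in time $(2^kmn)^{O(k^2)}$ (Moitra, 2013), which is polynomial only for bounded $k$. A common remedy in practice is to ask that the rows of $H$, called archetypes, be sparse. We show that a small amount of sparsity already changes the complexity of the problem.

**Archetypal Analysis.** Javadi and Montanari (2019) regularize NMF by keeping the archetypes near the convex hull of the data. Behdin and Mazumder (2024) add an $\ell_0$ constraint, obtaining Sparse Archetypal Analysis (SAA), and ask how sparsity affects robustness. Their bounds concern the global optimum, while their descent algorithm is only shown to reach a stationary point. The bounds also contain the distance from the archetypes to the data, so they do not vanish with the noise unless the model is separable. Yet SAA is nearly exact in their low-noise simulations, where the data are highly mixed and only one entry of $H_0$ in five is zero. That regime is our starting point.

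**Robustness.** Robust polynomial-time algorithms are known under separability (Arora et al., 2012), and under subset separability with properly filled facets (Ge and Zou, 2015). The sufficiently scattered condition makes the factors identifiable by volume minimization (Fu et al., 2018). Barbarino et al. (2025) prove robustness of the minimum-volume optimum under a strengthened condition, and raise the question of polynomial-time algorithms beyond separability. Example 2 shows that volume minimization can fail in our regime even when it is solved exactly.

**Sparsity.** The closest guarantees come from dictionary learning.

- Spielman et al. (2012) allow $O(\sqrt k)$ independent random nonzeros per column.
- Sun et al. (2015) treat i.i.d. Bernoulli–Gaussian entries of density below $1/3$.
- Barak et al. (2015) and Ma et al. (2016) allow dependence. They obtain approximate recovery at a sufficiently small constant density under moment conditions, the latter in polynomial time.
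- Awasthi and Vijayaraghavan (2018) allow partly adversarial supports, with random values and sublinear sparsity.

Independent component analysis handles dense factors but requires independent rows (Frieze et al., 1996). Our result allows both dependence and any fixed density below one.

**Algorithms.** We use a sum-of-squares relaxation followed by linear programs. Forcing a relaxation to cover several solutions at once is an idea from list-decodable regression (Karmalkar et al., 2019; Raghavendra and Yau, 2020). Our rounding adapts the Gaussian contractions of Ma et al. (2016). We also use the transform of Rosenblatt (1952), an energy argument in the style of Frieze and Kannan (1999), the perceptron bound (Novikoff, 1962), and isolation by random perturbation (Mulmuley et al., 1987). The main new steps are Propositions 1 and 3.

**Our Contributions.**

- We show that with $O_p(k^3)$ features, $H_0$ is the only feasible point of noiseless SAA, however mixed the data are (Theorem 1).
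- We recover $H_0$ robustly in polynomial time from $k^{C_p}$ features (Theorem 2). This is our main result.
- We show that low-degree tests need $k^{\Omega(\log(1/p))}$ features (Theorem 3).

**Notation.** On $\mathbb R^n$ we use the normalized inner product $\langle f,g\rangle=\frac1n\sum_jf_jg_j$, its norm $|f|$, and $|f|_1=\frac1n\sum_j|f_j|$. Adjoints and tensors over $\mathbb R^n$ refer to this inner product. The *mean* of $f$ is $\langle\mathbf 1,f\rangle$, and
$$N(f)=\tfrac1n\textstyle\sum_j\max(-f_j,0).$$
On other spaces $\|\cdot\|$ is the usual Euclidean or operator norm. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are in decreasing order. The letters $c,C$ denote positive constants depending only on $p$. We assume $k\ge2$. Proofs are in the appendix.

## 2. Problem Formulation

Let $D(A,B)$ be the sum of the squared Euclidean distances from the rows of $A$ to the convex hull of the rows of $B$. The SAA problem is
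$$\min_{H\ge0}D(H,X)\quad\text{s.t.}\quad D(X_{i,\cdot},H)^{1/2}\le\alpha\ \ (i\in[m]),\qquad\|H\|_0\le\ell. \tag{1}$$
Errors are measured by $\mathcal L(A,B)=\sum_i\min_j\|A_{i,\cdot}-B_{j,\cdot}\|_2^2$. In the terminology of Behdin and Mazumder, weak robustness bounds $\mathcal L(\text{truth},\text{estimate})$ and strong robustness bounds $\mathcal L(\text{estimate},\text{truth})$.

### 2.1 Model setup

We observe $X=W_0H_0+Z$, where $W_0\in\mathbb R^{m\times k}$ has rank $k$. Both $W_0$ and $Z$ may depend on $H_0$. For a fixed $p\in(0,1/2]$ we assume:

- **(A1)** The columns of $H_0$ are independent random vectors in $[0,1]^k$. Their laws are unknown and may differ.
- **(A2)** Each entry is zero with conditional probability at least $p$, given the rest of its column.
- **(A3)** $\frac1n\mathbb E[H_0H_0^\top]\succeq pI$.

Condition (A2) is known as deletion tolerance in percolation theory. Condition (A3) bounds only the smallest singular value, so the archetypes may be strongly correlated.

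Write $H^0_i$ for row $i$ of $H_0$, and $h_i$ for this row rescaled to have mean one. Let $\bar H_0$ have rows $h_i$.

**Example 1.** The following models satisfy the assumptions.

(a) Take any matrix in $[0,1]^{k\times n}$ whose rows have mean square at least $s$, and zero each entry independently with probability $q$. Then $p=sq(1-q)$ works. For uniform entries zeroed with probability $0.2$, the distribution used by Behdin and Mazumder, $p=0.1$ works.

(b) Draw each column from a binary Markov random field of maximum degree $\Delta$ whose single-site conditional probabilities lie in $[q,1-q]$. Then $p=q(1-q)/(\Delta+1)$ works. To check (A3), condition on all but one class of a proper colouring.

(c) Any mixture of column laws that satisfy the assumptions with the same $p$ again satisfies them.

### 2.2 Zeros identify the archetypes

#### 2.2.1 An Illustrative Example

**Example 2.** Let $H_0$ have i.i.d. entries equal to $1$ with probability $0.8$ and to $0$ otherwise. Take $n=k^A$ with $A\ge2$ fixed and $k\to\infty$. Let $W_0$ be row-stochastic with entries at most $4/k$.

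With high probability all column sums of $H_0$ are $(0.8+o(1))k$. Let $1/\lambda$ be the smallest, and put $\mu=\lambda/(\lambda k-1)=(5+o(1))/k$. Then
$$\tilde H=(\lambda\mathbf 1\mathbf 1^\top-I)H_0\ge0,\qquad\tilde W=\mu\mathbf 1\mathbf 1^\top-W_0\ge0,\qquad\tilde W\tilde H=W_0H_0 .$$
Row $i$ of $\tilde H$ is uniformly close to the complement $\mathbf 1-H^0_i$. Thus the nonnegative factorization is far from unique.

After the rows of both factors are normalized to mean one, the change of basis has determinant $(4+o(1))^k$ in absolute value. The criterion $\det(W^\top W)$ of Fu et al. (2018) therefore prefers $\tilde H$ by an exponential factor. By their identifiability theorem, $H_0$ is not sufficiently scattered.

#### 2.2.2 Theoretical Results

Counting exact zeros removes this ambiguity.

**Theorem 1 (Identifiability).** *Assume (A1)–(A3) and $n\ge Ck^3$. With probability at least $1-2/n$, the following holds for every row-stochastic $W_0$ of rank $k$. If $Z=0$, $\alpha=0$ and $\ell=\|H_0\|_0$, then $H_0$ is the only feasible point of (1), up to the order of its rows.*

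## 3. Recovering Sparse Archetypes in Polynomial Time

Define the relative noise level
$$\varepsilon=\frac{\|Z\|}{\sigma_{\min}(W_0)\sqrt n}.$$

**Theorem 2.** *For every $p\in(0,1/2]$ there are a constant $C_p$ and a randomized polynomial-time algorithm with the following property. Assume (A1)–(A3) and $n\ge k^{C_p}$. With probability at least $1-1/n$ over $H_0$, the following holds for all $W_0$ of rank $k$ and all $Z$ with $\varepsilon\le k^{-C_p}$.*

*Given $X$ and $k$, the algorithm returns, with probability at least $1-1/n$, a matrix $\hat H\ge0$ whose rows can be ordered so that*
$$|\hat H_{i,\cdot}-h_i|_1\le C_p\,\varepsilon,\qquad|\hat H_{i,\cdot}-h_i|\le C_p\sqrt k\,\varepsilon\qquad(i\in[k]). \tag{2}$$
*In particular, it is weakly and strongly robust:*
$$\max\{\mathcal L(\bar H_0,\hat H),\mathcal L(\hat H,\bar H_0)\}^{1/2}\le\|\hat H-\bar H_0\|_F\le\frac{C_p\,k\,\|Z\|}{\sigma_{\min}(W_0)}. \tag{3}$$

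The algorithm does not need to know $\varepsilon$. To meet a budget $\ell\ge\|H_0\|_0$, keep the $\ell$ largest entries of $\hat H$, which at most doubles the right side of (3).

If $Z=0$, then $\hat H=\bar H_0$. When $W_0$ is row-stochastic, the equation $W_0\mathbf 1=\mathbf 1$ also determines the row scales. By Theorem 1, we then obtain the global solution of (1) in polynomial time.

**Comparison with Behdin and Mazumder (2024).** Their Theorem 3 makes no distributional assumption, but its bound contains a term at least $D(H_0,W_0H_0)^{1/2}$. In Example 2 this term has order $\sqrt{kn}$, the size of $H_0$ itself. Bound (3) has no such term.

Our bound also improves with the sample size. If $Z$ has i.i.d. Gaussian entries of variance $\sigma^2$ and $\sigma_{\min}(W_0)\gtrsim\sqrt m/k$, then $\varepsilon\lesssim k\sigma(m^{-1/2}+n^{-1/2})$ with high probability.

**Remark 1.** Our value of $C_p$ is an iterated exponential in $1/p$. Theorem 2 establishes polynomial-time solvability, but does not give a practical method.

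### 3.1 A closer look at the number of features

The exponent in Theorem 1 is absolute, whereas that in Theorem 2 depends on $p$. The next result gives evidence that this difference is inherent. It uses the quadrature construction of Diakonikolas et al. (2017) and the low-degree framework surveyed by Kunisky et al. (2019).

**Theorem 3.** *Fix an integer $s\ge8$. Let $p=e^{-3s}$, $m=k\to\infty$ and $k^2\le n\le k^{s/4}$. There are two laws for $X$ with the following properties.*

1. *Under $\mathbb P$, $X=W_0H_0$, where $H_0$ satisfies (A1)–(A3) and $W_0$ is row-stochastic and invertible.*
2. *Under $\mathbb Q$, almost surely no nonzero vector in the row space of $X$ has $k$ zeros.*
3. *Uniformly over polynomials $F$ of degree at most $k^{1/10}$,*
$$|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}F}.$$

Recovering $H_0$ would distinguish the two laws. Theorem 3 rules out low-degree tests only, and is not a lower bound against all algorithms.

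## 4. Optimization Algorithms

Let $V\subset\mathbb R^n$ be the span of the top $k$ right singular vectors of $X$. Let $\Pi$ be the orthogonal projection onto $V$, and set $V^+=V+\mathbb R\mathbf 1$.

For the analysis, let $h_i'$ be $\Pi h_i$ rescaled to mean one. By Lemma 2, each $f\in V^+$ has a unique expansion
$$f=u_0(f)\mathbf 1+\textstyle\sum_iu_i(f)h_i'.$$
We first find a bounded vector with a constant coordinate $u_i$ on a new archetype, and then convert it into that archetype.

The algorithm uses two tolerances, $\nu=k^{-A_1}$ and $\eta=k^{-A_2}$. We choose $A_1$ large in terms of $p$, then $A_2$ large in terms of $p$ and $A_1$, and finally $C_p$. Throughout this section, $\varepsilon\le\eta$ and the conclusions of Lemma 1 hold.

### 4.1 Initialization via a Semidefinite Game

Suppose we have found $\hat h_l\in V$ with $|\hat h_l-h_l|\le\nu$ for $l\in I$. Let $J=[k]\setminus I$ and $r=|J|\ge1$. Let $V_I$ be the span of the vectors found, and $V_J$ its orthogonal complement in $V$. Write $\Pi_I,\Pi_J$ for the projections onto these spaces.

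For variables $(a,b)\in V_J\times\mathbb R^n$, consider the constraints
$$1-|a|^2\ge0,\qquad1-b_j^2\ge0\ \ (j\in[n]),\qquad9\eta^2-|b-\Pi b|^2\ge0. \tag{4}$$
A *pseudo-measure* of degree $d_*$ is a linear functional $\mathsf M$ on polynomials of degree at most $d_*$. It must be nonnegative on every square times a product of constraints from (4), within this degree.

Put $\gamma=p^2/16$. Let $\mathcal F$ be the compact convex set of pseudo-measures with
$$\mathsf M1=r,\qquad\mathsf M[aa^\top]\preceq I,\qquad\mathsf M\langle a,b\rangle\ge\gamma r.$$
Lemma 2 supplies dual vectors $a_i$ such that the counting measure on the pairs $(a_i,H^0_i)$, $i\in J$, belongs to $\mathcal F$.

Dependence can create other members of $\mathcal F$ that are unrelated to $H_0$. Each member, however, is correlated with itself. Primes below denote a second copy of the variables and of the functional.

**Proposition 1.** *There are $\theta>0$ and an even $d_*$, depending only on $p$, such that every $\mathsf M\in\mathcal F$ satisfies $\mathsf M\mathsf M'\langle a,b'\rangle^4\ge\theta r$.*

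The payoff $\Theta(\mathsf M_1,\mathsf M_2)=\langle\mathsf M_1a^{\otimes4},\mathsf M_2b^{\otimes4}\rangle$ is bilinear. The minimax theorem gives
$$\max_{\mathsf M_2\in\mathcal F}\min_{\mathsf M_1\in\mathcal F}\Theta(\mathsf M_1,\mathsf M_2)\ \ge\ \min_{\mathsf M\in\mathcal F}\Theta(\mathsf M,\mathsf M)\ \ge\ \theta r.$$
We compute $\mathsf M_*\in\mathcal F$ with payoff at least $\theta r/2$ against every opponent. Taking the true measure as the opponent yields
$$\textstyle\sum_{i\in J}\mathsf M_*\langle a_i,b\rangle^4\ge\theta r/2. \tag{5}$$

**Proposition 2.** *Given $\mathsf M_*\in\mathcal F$ satisfying (5), one can compute in polynomial time a list of vectors $f_0\in V^+$ with mean one and $N(f_0)\le6\eta$. With probability at least $1/2$, one of them has $u_i(f_0)\ge\theta/40$ for some $i\in J$.*

### 4.2 Improving the Initialization with Linear Programs

For a direction $a\in V^+$ and penalties $\lambda_t=\lambda_0p^{-t}$, consider
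$$\Phi_t(a)=\max\{\langle a,f\rangle-\lambda_tN(f):\ f\in V^+,\ \langle\mathbf 1,f\rangle=1\}. \tag{6}$$
By (A2), removing the component along $h_i'$ multiplies $N(f)$ by at most about $1/p$. Hence, whenever a maximizer has a constant positive component along $h_i'$, the optimality gap of $h_i'$ contracts by a constant factor.

**Algorithm 1** (input $f_0$). Set $y=0$ and repeat $M$ times:

1. Put $a=y/\max(1,|y|)+\xi$. The coordinates of $\xi$ in an orthonormal basis of $V^+$ are independent and uniform on $[-\rho,\rho]$.
2. Compute maximizers $f_1,\dots,f_T$ of (6), and add $f_T$ to the output list.
3. Replace $y$ by $y+f_0-\bar f$, where $\bar f=\frac1T\sum_{t=1}^Tf_t$.

**Proposition 3.** *There are parameters $\lambda_0,M,1/\rho\le k^C$ and $T\le C\log k$ with the following property. Suppose $f_0\in V^+$ has mean one, $N(f_0)\le6\eta$ and $u_i(f_0)\ge\theta/40$. Then, with probability at least $1/2$, Algorithm 1 lists a vector within $\nu^5$ of $h_i'$.*

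### 4.3 Selecting and Refining the Archetypes

Let $P(t)=\{f\in V:\langle\mathbf 1,f\rangle=1,\ N(f)\le t\}$, and fix an orthonormal basis of $V$. We *accept* $f$ if $f\in P(\nu^4)$ and every $g$ with $f\pm g\in P(\nu^3)$ has all its coordinates in $[-\nu^2,\nu^2]$. This is decided by $k$ linear programs.

**Proposition 4.** *Every accepted vector is within $\nu$ of some $h_i$. Every mean-one vector of $V$ within $\nu^4$ of some $h_i$ is accepted.*

**Proposition 5.** *Suppose $\hat h_1,\dots,\hat h_k\in V$ satisfy $|\hat h_i-h_i|\le\nu$, and let $(\hat a_i)$ be their dual basis in $V$. The positive part of any maximizer of*
$$\langle\hat a_i,f\rangle-\tfrac2pN(f)\qquad\text{over }f\in V,\ \langle\mathbf 1,f\rangle=1 \tag{7}$$
*satisfies (2).*

**Algorithm 2.** Start with no vectors. While fewer than $k$ have been kept, and for at most $\lceil4k\log(kn)\rceil+k$ rounds:

1. Compute $\mathsf M_*$ and the list of Proposition 2.
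2. Run Algorithm 1 on every member. Project its outputs onto $V$, discard those of mean zero, and rescale the rest to mean one.
3. Keep each accepted vector that is farther than $3\nu$ from all vectors already kept.

Finally, solve (7) for each $i$ and return the positive parts.

**Remark 2.** We treat spectral decompositions and continuous random samples as exact operations. The game is solved only to additive accuracy $\theta r/2$, by the ellipsoid method (Grötschel et al., 1988). Its semidefinite description has size $n^{O(d_*)}$. A strictly feasible point, with margin at least $2^{-\mathrm{poly}(n)}$, is obtained by mixing the true measure with a uniform measure on a ball of radius $\eta/n$ about the origin.

## 5. Conclusion

Under (A1)–(A3), any fixed conditional probability of a zero makes NMF identifiable, robust and solvable in polynomial time, given polynomially many features. The weights need only have full column rank. We leave open whether (A3) can be replaced by a lower bound on the row means, and whether $C_p=O(\log(1/p))$ is achievable.

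# Proofs and Technical Details

## Appendix A. Additional Notation

Write $P\le_{\rm s}Q$ if $Q-P$ is a sum of squares times products of constraints from (4), in one or several copies of the variables. These inequalities can be added, and multiplied when their sides are $\ge_{\rm s}0$.

They are also preserved by applying $\mathsf M$ to one copy. Indeed, if $g'$ is a product of constraints, then $\mathsf M'[g'q^2]$ is a positive semidefinite quadratic form in the coefficients of $q$, viewed as a polynomial in the primed variables. Consequently, products of pseudo-measures respect $\le_{\rm s}$ and satisfy Cauchy–Schwarz. Lagrange's identity gives
$$\langle x,y\rangle^2\le_{\rm s}|x|^2|y|^2,\qquad(\mathsf M'[PQ])^2\le_{\rm s}\mathsf M'[P^2]\,\mathsf M'[Q^2].$$
All certificates below have degree bounded in terms of $p$. We take $d_*$ to be even and larger than these degrees.

Let $\mathrm{He}_t$ be the monic Hermite polynomial. For a vector $G$, the symmetric tensor $\mathrm{He}_t(G)$ is defined by
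$$e^{\langle z,G\rangle-\|z\|^2/2}=\textstyle\sum_t\langle z^{\otimes t},\mathrm{He}_t(G)\rangle/t!.$$

## Appendix B. Technical Lemmas

**Lemma 1.** *Fix $d$ and $A_2$, and let $\eta=k^{-A_2}$. If $n\ge k^{C}$ with $C=C(p,d,A_2)$, then the following hold with probability at least $1-1/n$.*

*(a) Each $H^0_i$ has mean at least $p/2$, and $|\sum_iv_ih_i|^2\ge\frac p2\|v\|^2$ for all $v$.*

*(b) For every $i$ and every $g=v_0\mathbf 1+\sum_{l\ne i}v_lh_l$,*
$$N(g\,1_{h_i=0})\ge pN(g)-\eta\|v\|_1.$$

*(c) For every nonempty $J\subseteq[k]$ there are $G_1,\dots,G_n\in\mathbb R^J$ with the following properties. Define $Y_t:(\mathbb R^J)^{\otimes t}\to\mathbb R^n$ by $(Y_tU)_j=\langle U,\mathrm{He}_t(G_j)\rangle$. For $1\le t\le2d$,*
$$\|Y_t\|\le2\sqrt{t!},\qquad\|Y_t^*\mathbf 1\|\le\eta,\qquad\|Y_t^*h_l\|\le\eta\quad(l\notin J).$$
*The matrix with rows $Y_1^*H^0_i$, $i\in J$, is within $\eta$ in operator norm of a triangular matrix $L$ with $L_{ii}\ge p^2/2$ and $\|L\|_F^2\le|J|$.*

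**Proof.** By (A1) and (A3), each row has expected mean at least $p$. Part (a) follows from Hoeffding's inequality for the row means and the entries of $H_0H_0^\top/n$.

For (b), work first with the unnormalized rows and $\|v\|_1\le1$. By (A2), $N(g1_{h_i=0})-pN(g)$ has nonnegative expectation. It is an average of bounded independent variables and is Lipschitz in $v$. Apply Hoeffding's inequality on a net of size $(C/\eta)^{k+1}$, and normalize using (a).

For (c), fix a column $j$. Reveal its entries outside $J$, and then those in $J$ in increasing order. Using independent auxiliary randomness at atoms, apply the conditional probability transform to each entry in $J$, followed by the Gaussian quantile function.

This gives standard normal variables $G_{ij}$, each independent of everything revealed before it. Thus $G_j$ is a standard Gaussian vector independent of the entries outside $J$. The matrix
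$$L=\tfrac1n\textstyle\sum_j\mathbb E[(H^0_{ij})_{i\in J}\,G_j^\top]$$
is triangular, and its rows have norm at most one by Bessel's inequality.

Given the past, $H^0_{ij}$ is a nondecreasing function of $G_{ij}$. By (A2), it vanishes below the Gaussian $p$-quantile $t_p\le0$. Chebyshev's association inequality on $\{G_{ij}>t_p\}$ gives
$$\mathbb E[H^0_{ij}G_{ij}]\ge\mathbb E[H^0_{ij}]\;\mathbb E[G_{ij}\mid G_{ij}>t_p]\ge\tfrac p2\,\mathbb E[H^0_{ij}].$$
Hence $L_{ii}\ge p^2/2$. Moreover, $\mathbb EY_t^*Y_t\preceq t!\,I$, while $Y_t^*\mathbf 1$ and $Y_t^*H^0_l$, $l\notin J$, have expectation zero.

Each entry of these arrays is an average of $n$ independent variables with $L_q$ norms $O_d(q^{2d})$. By the Marcinkiewicz–Zygmund inequality, its deviation has $L_q$ norm $O_d(q^{2d+1}/\sqrt n)$. There are $2^kk^{O(d)}$ entries over all $J$. Markov's inequality with $q=O_d(k+\log n)$ and a union bound finish the proof. ∎

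**Lemma 2.** *Under the standing assumptions of Section 4:*

*(a) $|H^0_i-\Pi H^0_i|\le2\varepsilon$, and $N(h_i')\le|h_i'-h_i|\le C\varepsilon$.*

*(b) The vectors $\mathbf 1,h_1',\dots,h_k'$ form a basis of $V^+$. For $f\in V^+$ and $i\in[k]$,*
$$|u_i(f)|\le C|f|_1,\qquad\|u(f)\|_1\le Ck|f|_1,\qquad|f|\le Ck|f|_1.$$

*(c) For $f\in V^+$ and $g=f-u_i(f)h_i'$,*
$$N(g)\le p^{-1}N(f)+C\varepsilon|u_i(f)|+Ck\eta|g|_1. \tag{8}$$

*(d) Let $(\hat a_i)$ be the basis of $V$ dual to $(\hat h_l)_{l\in I}\cup(h_i')_{i\in J}$. For $f\in V$,*
$$|\langle\hat a_i,f\rangle-u_i(f)|\le Ck\nu|f|.$$
*For $i\in J$, the vectors $a_i=\frac{\sqrt p}2\hat a_i$ lie in $V_J$ and satisfy $\sum_{i\in J}a_ia_i^\top\preceq I$ and $\langle a_i,H^0_i\rangle\ge2\gamma$.*

**Proof.** We have $\|X(I-\Pi)\|=\sigma_{k+1}(X)\le\|Z\|$. Therefore $\|H_0(I-\Pi)\|\le2\|Z\|/\sigma_{\min}(W_0)$. With Lemma 1(a), this gives (a).

Take any coefficients $u$ and put $f=u_0\mathbf 1+\sum_lu_lh_l'$. Let $v$ be $u$ with coordinate $i$ removed, and let $g=f-u_ih_i'$. Restrict to the zeros of $h_i$ and apply Lemma 1(b) and part (a) to obtain
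$$N(g)\le p^{-1}N(f)+C\varepsilon|u_i|+C\eta\|v\|_1. \tag{9}$$
Adding this inequality for $f$ and $-f$ gives $|g|_1\le p^{-1}|f|_1+C\eta\|u\|_1$. Taking means,
$$|u_i|\le|f|_1+|g|_1\le C|f|_1+C\eta\|u\|_1,\qquad|u_0|\le|f|_1+\textstyle\sum_{i\ge1}|u_i|.$$
Sum over $i$ and absorb $Ck\eta\|u\|_1$. This proves independence and the first two bounds in (b). The third follows from $|h_l'|\le C$. Applying (b) to $g$ turns (9) into (8).

For (d), Lemma 1(a) and perturbation show that the basis has Gram matrix at least $\frac p4I$. Hence $\sum_i\hat a_i\hat a_i^\top\preceq\frac4pI$. The first claim follows from
$$\langle\hat a_i,f\rangle=u_i(f)+\textstyle\sum_{l\in I}u_l(f)\langle\hat a_i,h_l'-\hat h_l\rangle.$$
For $i\in J$, the vector $\hat a_i$ is orthogonal to $V_I$. Also $\langle\hat a_i,H^0_i\rangle$ is the mean of $\Pi H^0_i$, which is at least $p/4$. ∎

Call a polynomial map $x$ with values in $V_J$ *tame* for $\mathsf M$ if $|x|^2\le_{\rm s}1$ and $\mathsf M[xx^\top]\preceq I$.

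**Lemma 3.** *Let $x$ be tame and put $\omega=\langle x,x'\rangle$.*

*(a) $|\mathsf M[\phi x]|^2\le\mathsf M\phi^2$ for every scalar polynomial $\phi$ of admissible degree.*

*(b) $\mathsf M\langle U,x^{\otimes t}\rangle^2\le\|U\|_F^2$ for $1\le t\le3$.*

*(c) $\mathsf M'\omega^6\le_{\rm s}\mathsf M'\omega^4\le_{\rm s}\mathsf M'\omega^2\le_{\rm s}1$, and $\mathsf M\mathsf M'\omega^2\le r$.*

**Proof.** For (a), apply Cauchy–Schwarz to $\mathsf M[\phi\langle y,x\rangle]$ with $|y|=1$.

For (b), flatten $U$ along one index. Then $\langle U,x^{\otimes t}\rangle^2\le_{\rm s}|Ux|^2$ and $\mathsf M|Ux|^2\le\|U\|_F^2$.

For (c), use $\omega^2\le_{\rm s}1$, $\mathsf M'\omega^2\le_{\rm s}|x|^2$ and $\mathsf M\mathsf M'\omega^2=\|\mathsf Mxx^\top\|_F^2$. ∎

## Appendix C. Proofs of Main Results

### C.1 Proof of Theorem 1

Let $\chi$ have the average $\pi$ of the column laws. For every event $E$ not involving $\chi_i$, (A2) gives
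$$\pi(E,\chi_i=0)\ge p\,\pi(E). \tag{10}$$
By the VC inequality for independent observations, with probability at least $1-1/n$ all empirical halfspace frequencies are within $\delta=C\sqrt{(k+\log n)/n}$ of their $\pi$-probabilities. By (A3) and Hoeffding's inequality, $H_0$ has rank $k$ with probability at least $1-1/n$.

Suppose $u^\top H_0\ge0$ and $u$ has at least two nonzero coordinates. Fix $i$ with $u_i\ne0$. We claim that $\|u^\top H_0\|_0>\|H^0_i\|_0$. Write $f=u^\top\chi$, so that $\pi(f<0)\le\delta$.

If $u_l>0$, the event $\{f=0,\chi_l>0\}$ implies $f-u_l\chi_l<0$. By (10), it has probability at most $\delta/p$. The event $\{f=0,\chi_i>0\}$ implies one of these events, so its probability is at most $k\delta/p$.

Next put $g=f-u_i\chi_i$, and choose $l\ne i$ with $u_l\ne0$. If $\chi_l>0$, then $g\ne0$ or $g-u_l\chi_l\ne0$. Thus (10) gives
$$p\le\pi(\chi_l>0)\le(1+1/p)\,\pi(g\ne0).$$
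A further use of (10) yields $\pi(\chi_i=0,f\ne0)\ge p^3/2$. Therefore
$$\pi(f\ne0)-\pi(\chi_i\ne0)\ge p^3/2-k\delta/p>4\delta$$
when $n\ge Ck^3$. This proves the claim.

A feasible point of (1) has the form $UH_0\ge0$ with $U$ invertible. Match its rows to those of $H_0$ along a nonzero term of $\det U$. By the claim, it exceeds the budget unless $U$ is a scaled permutation matrix. Feasibility also gives $W_0U^{-1}\mathbf 1=\mathbf 1=W_0\mathbf 1$, so all the scales equal one. ∎

### C.2 Proof of Proposition 1

For tame $x$, define
$$\Gamma(x)=\mathsf M\mathsf M'\langle x,x'\rangle^4,\qquad\Psi(x)=\mathsf M\mathsf M'\langle x,b'\rangle^4.$$
We first show that correlation with $b$ forces $\Gamma(x)$ to be large. We then show that if $\Psi(a)$ were small, we could repeatedly shrink $a$ while keeping this correlation.

**Step 1: the map $A=\Pi_JY_1$ has few small singular values.** Lemmas 1 and 2 give
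$$\|Y_t^*\Pi_I\|\le C\sqrt{t!\,k}\,\nu. \tag{11}$$
Let $B:V_J\to\mathbb R^J$ send $f$ to $(\langle H^0_i,f\rangle)_{i\in J}$. Then $\|B\|_F^2\le r$. Lemma 1(c), Lemma 2(a) and (11) give $\|L-BA\|\le Ck\nu$.

Put $\kappa=\gamma^2/16$ and $e=\lceil\kappa r/2\rceil$. We have $|\det L|\ge(p^2/2)^r$ and $\prod_j\max(1,\sigma_j(L))\le\exp(r/2)$. Hence
$$\sigma_{r-e+1}(L)\ge(p^2/4)^{2/\kappa}.$$
On the other hand,
$$\sigma_{r-e+1}(BA)\le\sigma_e(B)\,\sigma_{r-2e+2}(A)\le\sqrt{2/\kappa}\;\sigma_{r-2e+2}(A).$$
Since $2e-2<\kappa r$, there is $\tau=\tau(p)>0$ such that fewer than $\kappa r$ singular values of $A$ are below $\tau$.

**Step 2: there is $c_0=c_0(p)>0$ such that**
$$x\text{ tame and }\mathsf M\langle x,b\rangle\ge\gamma r/2\quad\Longrightarrow\quad\Gamma(x)\ge c_0r. \tag{12}$$

By Lemma 3(a), the matrix $\mathsf M[(\Pi_Jb)x^\top]$ has Frobenius norm at most $\sqrt r$. A subspace of dimension at most $\kappa r$ therefore contributes at most $\gamma r/4$ to its trace.

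Let $A^+$ invert $A$ on the singular values at least $\tau$, and vanish on the rest. Put $z=\tau A^+x$. Since $\tau A^+$ is a contraction,
$$\|z\|^2\le_{\rm s}1,\qquad\mathsf M\langle b,Az\rangle\ge\tau\gamma r/4. \tag{13}$$

Choose $d$ so that $\lambda=(2d-1)^{-1/2}\le\tau\gamma/16$. This fixes the value of $d$ in Lemma 1. Let $\mu=(2d-1)!!$ and define
$$Q(s)=\frac{s^{2d-1}}\mu,\qquad\bar Q(s)=\frac{s^{2d-2}(1+\lambda^2s^2)}{2\mu\lambda}.$$
The Hermite expansion of $Q$ is $\mathrm{He}_1$ plus odd terms of degree at least three. That of $\bar Q$ has constant term $\lambda$. Furthermore,
$$\bar Q(s)-b_jQ(s)=\frac{s^{2d-2}}{2\mu\lambda}\big[(b_j-\lambda s)^2+1-b_j^2\big]. \tag{14}$$

Substitute $s=\langle z,G_j\rangle+\sqrt{1-\|z\|^2}\,\xi$ and average over a standard normal $\xi$. Odd powers of the square root disappear. Each square becomes a sum of squares plus $1-\|z\|^2$ times a sum of squares. The average of (14) is therefore $\ge_{\rm s}0$.

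The generating function in Appendix A gives $\mathbb E_\xi\mathrm{He}_t(s)=(Y_tz^{\otimes t})_j$. Average over $j$, apply $\mathsf M$, and use $\|Y_t^*\mathbf 1\|\le\eta$ to get
$$\mathsf M\langle b,Y_1z\rangle\le\lambda r+C\eta r+C\sum_{t=3}^{2d-1}\big|\mathsf M\langle b,Y_tz^{\otimes t}\rangle\big|. \tag{15}$$

By (4), (11) and Cauchy–Schwarz, replacing $b$ by $\Pi_Jb$ changes each term by at most $Ck\nu r$. The map $\Pi_JY_t$ has rank at most $r$, so $\|\Pi_JY_t\|_F\le C\sqrt r$. For $t\ge3$, Cauchy–Schwarz and Lemma 3(c) give
$$\|\mathsf M[b\otimes z^{\otimes t}]\|_F^2\le\|\mathsf M[b\otimes x^{\otimes t}]\|_F^2=\mathsf M\mathsf M'\big[\langle b,b'\rangle\omega^{t-2}\cdot\omega^2\big]\le\sqrt{r\,\Gamma(x)}.$$
Combining these estimates with (13) and (15),
$$\tau\gamma r/4\le\lambda r+Ck\nu r+Cr^{3/4}\Gamma(x)^{1/4}.$$
For large $A_1$, the first two terms on the right total at most $\tau\gamma r/8$. This proves (12), with $c_0$ independent of the degree of $x$.

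**Step 3: shrinking a tame map.** For tame $x$, define the operator $K\phi=\mathsf M'[\omega^3\phi']$ and put $x^+=x-Kx$. We claim that $x^+$ is tame and
$$\mathsf M|x^+|^2\le\mathsf M|x|^2-\Gamma(x), \tag{16}$$
$$\mathsf M\langle x^+,b\rangle\ge\mathsf M\langle x,b\rangle-r^{3/4}\Psi(x)^{1/4}, \tag{17}$$
$$\Psi(x^+)\le16\,\Psi(x). \tag{18}$$

By Lemma 3(b), the map $S:U\mapsto\langle U,x^{\otimes3}\rangle$ is a contraction into the polynomials with inner product $\mathsf M[\phi\psi]$. Since $K=SS^*$, the operator $I-K$ is a contraction. Applying it to $\langle y,x\rangle$ shows that $\mathsf M[x^+x^{+\top}]\preceq I$.

Apply Lemma 3(a) to $\phi=\langle U,x^{\otimes3}\rangle$. The result is an inequality between quadratic forms in $U$, so it has a sum-of-squares certificate. Substituting the third tensor power of an independent copy for $U$ gives
$$|Kx|^2\le_{\rm s}\mathsf M'\omega^6\le_{\rm s}\mathsf M'\omega^4=\langle x,Kx\rangle.$$
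Hence $|x^+|^2\le_{\rm s}|x|^2-\mathsf M'\omega^4$. This proves tameness and (16).

Two uses of Cauchy–Schwarz give
$$\mathsf M\langle Kx,b\rangle=\mathsf M\mathsf M'[\omega^3\langle x',b\rangle]\le\Gamma(x)^{3/4}\Psi(x)^{1/4}.$$
Since $\Gamma(x)\le r$, this proves (17).

For (18), take a third copy $b''$ and let $\phi=\langle x,b''\rangle$. By Cauchy–Schwarz and Lemma 3(c),
$$(K\phi)^2\le_{\rm s}\mathsf M'[\omega^4]\,\mathsf M'[\omega^2\phi'^2]\le_{\rm s}\mathsf M'[\omega^2\phi'^2],$$
$$(K\phi)^4\le_{\rm s}\mathsf M'[\omega^2]\,\mathsf M'[\omega^2\phi'^4]\le_{\rm s}\mathsf M'[\omega^2\phi'^4].$$
Apply $\mathsf M\mathsf M''$ and use $\mathsf M\omega^2\le_{\rm s}1$ to get $\Psi(Kx)\le\Psi(x)$. Now (18) follows from $(\alpha-\beta)^4\le_{\rm s}8\alpha^4+8\beta^4$.

**Step 4: iteration.** Let $q=\lceil1/c_0\rceil+1$ and $\theta=(2^{-q-1}\gamma)^4$. Suppose $\Psi(a)<\theta r$. Start from the tame map $x=a$ and apply Step 3 a total of $q$ times.

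By (17) and (18), the total loss in $\mathsf M\langle x,b\rangle$ is at most $2^q\theta^{1/4}r=\gamma r/2$. Thus (12) applies at every step. By (16), $\mathsf M|x|^2$ falls by at least $qc_0r>r$. This is impossible, since it starts at most at $r$ and stays nonnegative.

All the maps have degree at most $3^q$, so $d_*$ depends only on $p$. ∎

### C.3 Proof of Proposition 2

Lemma 2(d) gives $\sum_{i\in J}\mathsf M_*\langle a_i,b\rangle^2\le r$. Together with (5), this shows that for some $i\in J$, the polynomial $\phi=\langle a_i,b\rangle$ satisfies
$$\mathsf M_*\phi^4\ge\tfrac\theta4(1+\mathsf M_*\phi^2).$$
The algorithm tries every integer $\sigma\in[r]$ and sets $\mathsf M=\mathsf M_*/\sigma$. For $\sigma=\lceil\mathsf M_*\phi^2\rceil$, we have
$$\theta/4\le\mathsf M\phi^4\le\mathsf M\phi^2\le1.$$

On $V_J$, define
$$S=I+\mathsf M[(\Pi_Jb)(\Pi_Jb)^\top],\qquad w=S^{-1/2}\Pi_Jb,\qquad\beta=S^{1/2}a_i.$$
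Then $w$ is tame, $\phi=\langle\beta,w\rangle$ and $|\beta|^2\le2$.

Let $\Omega=\mathsf M[w^{\otimes2}(w^{\otimes2})^\top]$, and define $T_xy=\Omega^{1/2}(x\otimes y)$. Thus $|T_xy|^2=\mathsf M[\langle x,w\rangle^2\langle y,w\rangle^2]$. For an orthonormal basis $(e_l)$ of $V_J$, tameness and Lemma 3(b) give
$$\sum_lT_{e_l}T_{e_l}^\top=\Omega\preceq I,\qquad\sum_lT_{e_l}^\top T_{e_l}=\mathsf M[|w|^2ww^\top]\preceq I,\qquad\|T_\beta\|_F^2\le1.$$

A Gaussian series of $d_1\times d_2$ matrices whose two variance sums are at most $I$ has expected norm at most $\sqrt{2\log(d_1+d_2)}$ (Tropp, 2015, Theorem 4.1.1). Hence the symmetric set
$$E=\{g:\|T_g\|\le5\sqrt{\log k}\}$$
has standard Gaussian measure at least $1/2$. Shifting a symmetric set by $v$ multiplies its Gaussian measure by at least $e^{-|v|^2/2}$, as one sees by averaging the density at $v\pm g$.

Put $\delta=\theta/104$ and $t=5\sqrt{\log k}/\delta$. With probability at least $\frac12k^{-25/\delta^2}$, a standard Gaussian $g$ lies in $t\beta+E$. In that case
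$$\|T_{g/t}-T_\beta\|\le\delta. \tag{19}$$
Draw $\lceil2k^{25/\delta^2}\rceil$ samples, so that one satisfies (19) with probability at least $1/2$.

For each sample, let $U$ be the span of the right singular vectors of $T_{g/t}$ with singular value above $2\delta$. Discard the sample if $\dim U>\delta^{-2}$. A sample satisfying (19) is retained, because $\|T_\beta\|_F\le1$. For such a sample, $|T_\beta y|\le3\delta$ for every unit $y\perp U$.

Consider the vector $b^*=\mathsf M[\phi^3b]$. It satisfies $\langle a_i,b^*\rangle\ge\theta/4$. Splitting $\phi^3$ as $\phi^2\cdot\phi$ and applying Cauchy–Schwarz gives
$$\max_j|b_j^*|\le1,\qquad|b^*-\Pi b^*|\le3\eta. \tag{20}$$
In the same way, $w^*=S^{-1/2}\Pi_Jb^*$ satisfies $\langle y,w^*\rangle\le|T_\beta y|$ for all $y$. Thus $|w^*|\le1$, and under (19) the vector $w^*$ is within $3\delta$ of $U$.

Enumerate a $\delta$-net of the unit ball of $U$, which has constant size. For each net point $\hat w$, minimize $|S^{-1/2}\Pi_J\hat b-\hat w|$ to accuracy $\delta$, over vectors $\hat b$ satisfying the convex constraints (20). Some net point is within $4\delta$ of $w^*$. For that point,
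$$\langle a_i,\hat b\rangle\ge\theta/4-9\delta|\beta|\ge\theta/8.$$

Output each $2\cdot\mathbf 1+\Pi\hat b$ divided by its mean, which lies in $[1/2,4]$. Every output $f_0$ has $N(f_0)\le6\eta$. For the good net point, Lemma 2(d) gives $u_i(\Pi\hat b)\ge\theta/8-Ck\nu\ge\theta/10$. Hence $u_i(f_0)\ge\theta/40$. ∎

### C.4 Proof of Proposition 3

Choose $R=Ck\ge1$ such that $|f|\le R|f|_1$ on $V^+$, and put $\lambda_0=8R$. A mean-one vector has $|f|_1=1+2N(f)$. For $|a|\le2$, the objective in (6) is therefore at most $2R-4RN(f)$, while its value at $\mathbf 1$ is at least $-2$. So maximizers exist and satisfy
$$|f_t|_1\le3,\qquad|f_t|\le3R,\qquad|u_i(f_t)|\le C.$$
Take $M=\lceil Ck^2\rceil$ with $C$ large, and set $\rho=1/(12RM(k+1))$. We choose $T\le C\log k$ below, independently of $\eta$. Thus $\lambda_T\eta$ can be made smaller than any prescribed inverse power of $k$.

**Some round has $u_i(\bar f)\ge\theta/80$.** Optimality gives $\langle a,f_t\rangle\ge\langle a,f_0\rangle-6\lambda_T\eta$. Hence
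$$\frac{\langle y,f_0-\bar f\rangle}{\max(1,|y|)}\le6\lambda_T\eta+6R|\xi|\le\frac1M.$$
Each update has norm at most $6R$, so $|y|\le6RM$ throughout. Thus $|y|^2$ grows by at most $12R+36R^2$ per round, and finally $|y|\le7R\sqrt M$.

If every round had $u_i(\bar f)<\theta/80$, we would get
$$M\theta/80\le u_i(y)\le C|y|\le CR\sqrt M,$$
contrary to the choice of $M$.

**In such a round, $h_i'$ is nearly optimal.** Put $\Delta_t=\Phi_t(a)-\langle a,h_i'\rangle$, and let $s_t$ be $u_i(f_t)$ clipped to $[0,1/2]$. The vector $g=f_t-s_th_i'$ lies on the segment from $f_t$ to $f_t-u_i(f_t)h_i'$. Convexity and (8) give
$$N(g)\le p^{-1}N(f_t)+Ck\eta.$$
Use $g/(1-s_t)$ as a competitor at level $t-1$. Since $\lambda_{t-1}/p=\lambda_t$,
$$(1-s_t)\Phi_{t-1}(a)\ge\Phi_t(a)-s_t\langle a,h_i'\rangle-Ck\eta\lambda_T.$$
Equivalently,
$$\Delta_t\le(1-s_t)\Delta_{t-1}+Ck\eta\lambda_T.$$
We have $\Delta_0\le CR$. Also $s_t\ge c\,u_i(f_t)$, so $\sum_ts_t\ge cT$ in this round. Consequently, the objective value of $h_i'$ at level $T$ is within
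$$\Delta=CRe^{-cT}+CTk\eta\lambda_T$$
of the optimum.

**Near-optimality implies proximity.** Let $(e_l)$ be the basis used to draw $\xi$. For $0<\tau\le\rho$, put
$$D_l=\Phi_T(a+\tau e_l)+\Phi_T(a-\tau e_l)-2\Phi_T(a)\ge0.$$
Using $f_T$ and $h_i'$ as competitors in the two perturbed programs, in either order, gives
$$\tau|\langle e_l,f_T-h_i'\rangle|\le D_l+\Delta.$$

The function $\Phi_T$ is convex and $3R$-Lipschitz on $\{|a|\le2\}$. Integrating over the uniform coordinate $\xi_l$ gives $\mathbb ED_l\le3R\tau^2/\rho$, conditionally on the earlier rounds.

Set $\tau=\rho\nu^5/(12RM(k+1))$. With probability at least $1/2$, the sum of $D_l/\tau$ over all coordinates and all rounds is at most $\nu^5/2$. Finally choose $T\le C\log k$, and then $A_2$, so that $(k+1)\Delta/\tau\le\nu^5/2$. In the round identified above, $|f_T-h_i'|\le\nu^5$. ∎

### C.5 Proof of Proposition 4

Suppose $f$ is accepted. Its coordinates $u_1,\dots,u_k$ sum to one, so some $u_i\ge1/k$. By (8), $N(f-u_ih_i')\le C\nu^4$.

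Put $g=(f-h_i')/k$. The vector $f-g$ is a convex combination of $f$ and $h_i'$. The vector $f+g$ is $1+1/k$ times $f-h_i'/(k+1)$, which is a convex combination of $f$ and $f-u_ih_i'$. Therefore $f\pm g\in P(\nu^3)$. Acceptance gives $|g|\le\sqrt k\,\nu^2$, so
$$|f-h_i|\le k^{3/2}\nu^2+C\varepsilon\le\nu.$$

Conversely, suppose $f\in V$ has mean one and $|f-h_i|\le\nu^4$. Then $f\in P(\nu^4)$. If $f\pm g\in P(\nu^3)$, then $g$ has mean zero, $|g|_1\le C$ and $N(h_i'\pm g)\le2\nu^3$.

Apply (8) to both vectors $h_i'\pm g$. For $g'=g-u_i(g)h_i'$, this gives
$$|g'|_1=N(g')+N(-g')\le C\nu^3.$$
Taking means shows that $|u_i(g)|\le|g'|_1$. By Lemma 2(b), $|g|\le Ck\nu^3\le\nu^2$. Hence $f$ is accepted. ∎

### C.6 Proof of Proposition 5

Let $f\in V$ have mean one, and put $g=f-u_i(f)h_i'$. Then
$$1-u_i(f)=\langle\mathbf 1,g\rangle=|g|_1-2N(g).$$
In particular, $|u_i(f)|\le1+|g|_1$ and $|f-h_i'|_1\le3|g|_1$. By (8),
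$$u_i(f)-\tfrac2pN(f)\le1-\tfrac34|g|_1+C\varepsilon.$$

By Lemma 2(b,d), replacing $u_i(f-h_i')$ by $\langle\hat a_i,f-h_i'\rangle$ costs at most $Ck^2\nu|g|_1\le|g|_1/4$. Thus the objective (7) at $f$, minus its value at $h_i'$, is at most $-|g|_1/2+C\varepsilon$. A maximizer therefore exists, and every maximizer satisfies $|f-h_i'|_1\le C\varepsilon$.

For the Euclidean bound, write $f-h_i'=\sum_lv_lh_l'$ and put $e=\sum_lv_lh_l$. Lemma 2 gives $\|v\|_1\le Ck\varepsilon$. Hence $|f-h_i'-e|\le Ck\varepsilon^2\le\varepsilon$ and $|e|_1\le C\varepsilon$. By Lemma 1(a),
$$|e|^2\le|e|_1\max_j|e_j|\le C\varepsilon\sqrt k\,\|v\|\le C\varepsilon\sqrt k\,|e|.$$
With Lemma 2(a), this proves both bounds in (2) for $f$. Taking the positive part cannot increase either distance to $h_i\ge0$. ∎

### C.7 Proof of Theorem 2

Choose $d,\theta,d_*$ as in Appendix C.2, and then $A_1$ and $A_2$. Choose $C_p\ge A_2$ large enough for Lemma 1 and Proposition 5. Condition on the event of Lemma 1, which involves neither $W_0$ nor $Z$.

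Distinct $h_i$ are at distance at least $\sqrt p$. By Proposition 4 and the separation rule in Algorithm 2, the kept vectors always approximate distinct archetypes to within $\nu$.

Suppose fewer than $k$ have been kept. Proposition 1 gives (5). By Propositions 2 and 3, with probability at least $1/4$ the round lists a vector within $\nu^5$ of $h_i'$ for a new index $i$. After projection and rescaling, it is within $C\nu^5+C\varepsilon\le\nu^4$ of $h_i$, so it is accepted. At least one new vector is therefore kept.

Each new archetype appears within $\lceil4\log(kn)\rceil$ rounds, except with probability at most $1/(kn)$. A union bound and Proposition 5 give (2). Summing the squared Euclidean errors gives (3).

Each round solves one game of size $n^{O(d_*)}$ and $k^{O_p(1)}$ convex programs of polynomial size. The running time is therefore polynomial for fixed $p$. ∎

### C.8 Proof of Theorem 3

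Let $\psi_l=\mathrm{He}_l/\sqrt{l!}$. We use the Cramér–Indritz inequality $|\psi_l(x)|\le e^{x^2/4}$ (Indritz, 1961).

The $s$-point Gauss–Hermite quadrature law is symmetric and matches the first $2s-1$ standard Gaussian moments. Its extreme nodes are $\pm x_0$, with $x_0\le2\sqrt s$. Each of them has mass
$$\Big(\textstyle\sum_{l<s}\psi_l(x_0)^2\Big)^{-1}\ge e^{-2s}/s\ge p.$$
Let $\Xi\in\mathbb R^{k\times n}$ have i.i.d. entries from this law, and put $H_0=(\Xi+x_0\mathbf 1\mathbf 1^\top)/(2x_0)$. Its entries have variance at least $1/(16s)\ge p$, so (A1)–(A3) hold.

Let $O$ be Haar distributed among the orthogonal matrices fixing $\mathbf 1$. With $E=\mathbf 1\mathbf 1^\top/k$, put
$$W'=E+(I-E)/k,\qquad W_0=W'O=E+(O-E)/k.$$
This matrix is invertible. It is row-stochastic because $\|O-E\|\le1$. Under $\mathbb P$,
$$X=W'(O\Xi+x_0\mathbf 1\mathbf 1^\top)/(2x_0).$$
Define $\mathbb Q$ by replacing $O\Xi$ with a standard Gaussian matrix. Any $k$ columns are then almost surely linearly independent, which proves assertion 2.

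It remains to compare $O\Xi$ with a Gaussian matrix. Put $q=\lfloor k^{1/10}\rfloor$. For a multi-index $\alpha$, let $\psi_\alpha$ be the product Hermite polynomial and $m_\alpha$ its expectation on one column of $\Xi$. For a standard Gaussian vector $G$, define
$$c_l(O)=\sum_{|\alpha|=|\beta|=l}m_\alpha m_\beta\,\mathbb E_G[\psi_\alpha(G)\psi_\beta(OG)].$$
Expand in the Hermite basis, and write each squared coefficient using two independent rotations. Their relative rotation is again Haar distributed, so
$$\sup_{\deg F\le q}\frac{(\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F)^2}{\operatorname{Var}_{\mathbb Q}F}=\mathbb E_O\sum_{1\le l_1+\dots+l_n\le q}\ \prod_jc_{l_j}(O). \tag{21}$$

Moment matching gives $m_\alpha=0$ unless every nonzero part of $\alpha$ is at least $2s$. There are at most $2^lk^{l/(2s)}$ such indices of degree $l$, and each has $|m_\alpha|\le e^{l/2}\le2^l$.

Let $\mu=\max_{i,j}|O_{ij}|$. Wick's formula bounds the Gaussian expectation in $c_l$ by $l!\,\mu^l$. Therefore
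$$|c_l(O)|\le(16q\mu k^{1/s})^l\qquad(l\le q).$$
Likewise, at most $2^ln^{l/(2s)}$ tuples of total degree $l$ contribute to (21).

Each entry of $O-E$ is distributed as a multiple, of size at most one, of a coordinate of a uniform unit vector in dimension $k-1$. Concentration on the sphere gives $(\mathbb E\mu^l)^{1/l}\le C\sqrt{q/k}$ for $l\le q$ and large $k$.

Since $k^{1/s}n^{1/(2s)}\le k^{1/4}$, expression (21) is at most
$$\sum_{l\ge1}\big(Cq^{3/2}k^{-1/4}\big)^l=O(k^{-1/10}).\qquad∎$$

## References

- S. Arora, R. Ge, R. Kannan and A. Moitra. Computing a nonnegative matrix factorization – provably. STOC, 2012.
- P. Awasthi and A. Vijayaraghavan. Towards learning sparsely used dictionaries with arbitrary supports. FOCS, 2018.
- B. Barak, J. Kelner and D. Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. STOC, 2015.
- G. Barbarino, N. Gillis and S. Saha. Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition. arXiv:2511.04291, 2025.
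- K. Behdin and R. Mazumder. Sparse NMF with archetypal regularization: computational and robustness properties. JMLR 25, 2024.
- I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.
- A. Frieze, M. Jerrum and R. Kannan. Learning linear transformations. FOCS, 1996.
- A. Frieze and R. Kannan. Quick approximation to matrices and applications. Combinatorica, 1999.
- X. Fu, K. Huang and N. Sidiropoulos. On identifiability of nonnegative matrix factorization. IEEE Signal Processing Letters, 2018.
- R. Ge and J. Zou. Intersecting faces: non-negative matrix factorization with new guarantees. ICML, 2015.
- M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- J. Indritz. An inequality for Hermite polynomials. Proc. AMS, 1961.
- H. Javadi and A. Montanari. Nonnegative matrix factorization via archetypal analysis. JASA, 2019.
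- S. Karmalkar, A. Klivans and P. Kothari. List-decodable linear regression. NeurIPS, 2019.
- D. Kunisky, A. Wein and A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.
- T. Ma, J. Shi and D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. FOCS, 2016.
- A. Moitra. An almost optimal algorithm for computing nonnegative rank. SODA, 2013.
- K. Mulmuley, U. Vazirani and V. Vazirani. Matching is as easy as matrix inversion. Combinatorica, 1987.
- A. Novikoff. On convergence proofs on perceptrons. Symposium on the Mathematical Theory of Automata, 1962.
- P. Raghavendra and M. Yau. List decodable learning via sum of squares. SODA, 2020.
- M. Rosenblatt. Remarks on a multivariate transformation. Annals of Mathematical Statistics, 1952.
- D. Spielman, H. Wang and J. Wright. Exact recovery of sparsely-used dictionaries. COLT, 2012.
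- J. Sun, Q. Qu and J. Wright. Complete dictionary recovery over the sphere. arXiv:1504.06785, 2015.
- J. Tropp. An introduction to matrix concentration inequalities. Foundations and Trends in Machine Learning, 2015.
- S. Vavasis. On the complexity of nonnegative matrix factorization. SIAM Journal on Optimization, 2009.
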